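# The Complexity of Wasserstein Distributionally Robust Multiclass Classification for Every Loss

Claude

*Autonomous unpublished manuscript*

## Abstract

We study multiclass classification with uncertain features and labels, where the worst-case risk over a type-1 Wasserstein ball is minimized over all measurable classifiers. The known exact reformulations grow exponentially with the number of classes $C$. We ask for which losses this can be avoided.

First, we show that for the Crammer–Singer (CS) loss the problem is a parametric assignment problem. It is solvable in $O(N^3)$ operations for $N$ samples, in any norm and for any $C$. In contrast, the problem is NP-hard for every family of symmetric Fisher consistent losses.

We then classify all convex losses under the $\ell_\infty$ transportation cost. We define the *order* of a loss from its Bayes risk. An explicit family of losses is solvable in polynomial time if its order is bounded, and is W[1]-hard otherwise. We also assign to each loss a sequence of ratios $\alpha_k\in[1,2]$. One hierarchy of convex programs attains $\alpha_k$ at level $k$. Certifying any better ratio is as hard as distinguishing graphs with a $C$-clique from graphs with no $(k+1)$-clique. For cross-entropy and the Weston–Watkins loss, the best ratio certifiable in polynomial time is exactly 2 unless P = NP.

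## 1 Introduction

In fault diagnosis, medicine and similar applications, a multiclass classifier is often trained on few samples, with noisy features and unreliable labels. A small empirical risk then says little about later performance. Wasserstein distributionally robust optimization (DRO) instead minimizes the largest risk over all distributions within distance $\varepsilon$ of the empirical one [2, 3]. The optimal value is a certificate, since it bounds the true risk whenever the true distribution lies in this ball.

Ibrahim, Rozas and Gebraeel [1] applied this approach to the multiclass support vector machine (SVM) with the CS loss [4], charging a cost $\kappa$ for changing a label. For linear scores they found an exact convex reformulation. For nonlinear scores they found an upper bound on a kernelized problem.

This leaves open whether the nonlinear problem can be solved exactly in polynomial time, and whether the answer depends on the loss. The choice matters because the CS loss is not Fisher consistent: its minimizer does not identify the best label where every class has probability below $1/2$ [5, 6]. One would like to replace it by a consistent loss such as cross-entropy.

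In this paper we show that this defect is what makes the robust problem tractable, and we determine the computational cost of every alternative. The contributions are the following.

i. We characterize the losses for which the robust problem reduces to a program on the training points (Thm. 1). For the CS loss we solve it by an assignment algorithm (Thm. 2).

ii. For every loss, we find the approximation ratio of a hierarchy of convex programs under the $\ell_\infty$ cost, and we prove a matching hardness result (Thm. 3).

iii. We prove a dichotomy for exact solution, governed by the order of the loss (Thm. 4).

iv. We show that every Fisher consistent loss has the largest possible order, and that symmetric ones lead to NP-hard problems in both the $\ell_\infty$ and $\ell_2$ norms (Thm. 5).

The proofs are in Appendix A. Running times are discussed in Appendix B.

## 2 Related Work

Robust classification over all measurable classifiers is well understood for two classes. Gao, Xie, Xie and Xu [7] reduce Wasserstein robust hypothesis testing to a convex program on the pooled sample. Bhagoji, Cullina and Mittal [8] and Pydi and Jog [9] express the optimal adversarial risk through optimal transport between the classes. A related link between Lipschitz classifiers and vertex covers appears in [10], and in [11] for several classes.

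For several classes, García Trillos, Jacobs and Kim [12] express the robust zero-one risk as a transport problem with $C$ marginals. The work closest to ours is by C. A. and N. García Trillos [13]. They derive a dual for general convex losses, with a transport penalty and no label changes. It has a constraint for every tuple of samples with distinct labels. Keeping only short tuples gives lower bounds [13, 14, 15]. For the zero-one loss, [15] bounds the truncation error in terms of the untruncated optimizer. Altschuler and Boix-Adserà [16] show that the related Wasserstein barycenter problem is NP-hard. These works do not determine which losses are tractable or how well each can be approximated.

Several ingredients of our proofs are borrowed:

- Thm. 1 uses the argument behind Witzgall's majority theorem for medians [17]. Its factor 2 is the usual nearest-sample argument, used for barycenters in [18].
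- Our reductions use a symmetrization of graphs in the manner of Lund and Yannakakis [19], a two-distance embedding in $\ell_\infty$ as in [20], and an edge-incidence embedding in $\ell_2$ as in [16].
- The connection between the CS loss and abstention is from [21].

The order, the ratios $\alpha_k$, the hierarchy and the resulting classification are, to our knowledge, new.

## 3 Problem Setup and Preliminaries

**Multiclass Classification:** The training samples are $(x_n,y_n)\in\mathcal X\times[C]$ for $n\in[N]$, where $\mathcal X\subseteq\mathbb R^P$ is a Borel set and $C\ge2$. We write $\Delta$ for the probability simplex in $\mathbb R^C$, $e_c$ for its vertices, $\mathbf 1$ for the all-ones vector and $\mathbf 1_A$ for the indicator of $A\subseteq[C]$. Vector inequalities are coordinatewise.

A *loss* is a function $\ell:\mathcal U\times[C]\to[0,\infty)$ that is convex on a nonempty convex set $\mathcal U$ of predictions. This includes the zero-one loss with randomized predictions. Its *loss set* and *Bayes risk* are

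$$
S=\operatorname{cl}\{t\in\mathbb R^C:\ t\ge\ell(u,\cdot)\text{ for some }u\in\mathcal U\},\qquad H(p)=\inf_{t\in S}\langle p,t\rangle .
$$

The set $S\subseteq\mathbb R_+^C$ is closed, convex and upward closed.

**Definition 1.** A distribution $p\in\Delta$ is *extreme* if, whenever $p=\sum_iw_iq_i$ is a convex combination with positive weights and $H(p)=\sum_iw_iH(q_i)$, all $q_i$ equal $p$. It is *contested* if $\max_cp_c<1/2$. The *order* $h(\ell)$ is the largest support size of a contested extreme distribution, or 0 if there is none.

The order is therefore either 0 or between 3 and $C$.

**Lemma 1.** *The function $H$ is concave and continuous on $\Delta$. A vector $t$ lies in $S$ if and only if $\langle p,t\rangle\ge H(p)$ for all $p\in\Delta$, and it suffices to check extreme $p$.*

We describe a classifier by a Borel map $g:\mathcal X\to S$, where $g_c(x)$ bounds the loss at $(x,c)$. This does not change optimal values. To see this, fix predictions $u_1,u_2,\dots$ whose loss vectors are dense among all loss vectors. Given $\delta>0$, predict at $x$ the first $u_j$ with $\ell(u_j,\cdot)\le g(x)+\delta\mathbf 1$.

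### 3.1 Wasserstein Distributionally Robust Optimization

As in [1, 3], we fix a norm and $\kappa\in(0,\infty)$, and use the transportation cost

$$
d((x,y),(x',y'))=\|x-x'\|+\kappa\,1_{\{y\ne y'\}} .
$$

Let $\mathcal A_\varepsilon$ be the type-1 Wasserstein ball of radius $\varepsilon>0$ around the empirical distribution. The problem is

$$
J=\inf_gR(g),\qquad R(g)=\sup_{\mathbb Q\in\mathcal A_\varepsilon}\mathbb E^{\mathbb Q}[g_y(x)]. \tag{1}
$$

For $s\in\mathbb R^N$ and $\lambda\ge0$, let $\bar s=\frac1N\sum_ns_n$ and define $\varphi:\mathcal X\to\mathbb R^C$ by

$$
\varphi_c(x)=\min_{n\in[N]}\big\{s_n+\lambda\,d((x,c),(x_n,y_n))\big\}. \tag{2}
$$

Each $\varphi_c$ is $\lambda$-Lipschitz in $x$ and concave in $(s,\lambda)$. For a finite set $Z\subseteq\mathcal X$ containing $\widehat X=\{x_1,\dots,x_N\}$, consider the convex program

$$
J(Z)=\min_{s,\ \lambda\ge0}\big\{\lambda\varepsilon+\bar s:\ \varphi(z)\in S\quad\forall z\in Z\big\}. \tag{3}
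$$

We need only the following elementary form of Wasserstein duality.

**Lemma 2.** *If $g\le\varphi$ on $\mathcal X$, then $R(g)\le\lambda\varepsilon+\bar s$. Conversely, every $g$ admits a pair $(s,\lambda)$ with $g\le\varphi$ on $Z$ and $\lambda\varepsilon+\bar s\le R(g)$. The minimum in (3) is attained, and $J(Z)\le J$.*

An *$\alpha$-certificate* is a number $V$ with $J\le V\le\alpha J+\delta$, where the tolerance $\delta>0$ is part of the input and is written in binary. By *computing $J$* we mean computing a 1-certificate.

## 4 Wasserstein Distributionally Robust Nonlinear Classification

**Reduction to the Training Points:** The smallest choice in (3) is $Z=\widehat X$. The order decides when it is enough.

**Theorem 1.** *For every loss, support and norm, $J(\widehat X)\le J\le2J(\widehat X)$. The equality $J=J(\widehat X)$ holds on all instances if and only if $h(\ell)=0$.*

Every binary loss has order 0. So does the CS loss

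$$
\ell_{\rm CS}(u,y)=\max_c\{u_c+1_{\{c\ne y\}}\}-u_y,\qquad u\in\mathbb R^C,
$$

for which the program simplifies further. Define $D\in\mathbb R^{N\times N}$ by

$$
D_{nn'}=\|x_n-x_{n'}\|+\kappa\,1_{\{y_n=y_{n'}\}} .
$$

Here $\kappa$ is charged when the labels are *equal*. Let $M(j)$ be the least sum of $j$ entries of $D$ in distinct rows and columns, and extend $M$ to $[0,N]$ by linear interpolation.

**Theorem 2.** *The CS loss has order 0. For every support and norm,*

$$
\begin{aligned}
J&=\min_{s\ge0,\ \lambda\ge0}\big\{\lambda\varepsilon+\bar s:\ s_n+s_{n'}+\lambda D_{nn'}\ge2\quad\forall n,n'\in[N]\big\}\\
&=\max\{\tau\in[0,1]:\ M(N\tau)\le2N\varepsilon\}.
\end{aligned} \tag{4}
$$

*Given $D$, an optimal pair $(s,\lambda)$ can be found in $O(N^3)$ arithmetic operations. An optimal classifier has the scores*

$$
u_c(x)=\max_{n:\,y_n=c}\big(1-s_n-\lambda\|x-x_n\|\big)_+ ,
$$

*where an empty maximum is 0.*

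**Remark 1.** Suppose that $\mathcal X$ is compact and that a reproducing kernel Hilbert space is dense in $C(\mathcal X)$, as it is for the Gaussian kernel. The optimal scores are continuous, and $\ell_{\rm CS}$ is 2-Lipschitz in the maximum norm. Hence (4) is also the exact infimum over kernel classifiers of the worst-case risk over the original ball $\mathcal A_\varepsilon$. The theorem covers bounded and partly discrete features as well, since $\mathcal X$ does not appear in (4).

**Approximation Ratios:** For general losses, the relevant quantities depend only on $S$.

**Definition 2.** Let $k\ge1$. A pair $(t,\rho)\in\mathbb R^C\times\mathbb R_+$ is *$k$-admissible* if

$$
t+\rho(\mathbf 1-\mathbf 1_A)\in S\quad\text{for all }|A|\le k,\qquad t+\rho(\mathbf 1-2e_a)\in S\quad\text{for all }a\in[C]. \tag{5}
$$

The ratio $\alpha_k(\ell)$ is the least $\alpha\ge1$ such that $\alpha t\in S$ for every $k$-admissible pair.

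The two conditions describe how the loss bounds $t$ can change when a test point moves. In the first, it moves without receding from $k$ chosen classes. In the second, it moves toward class $a$.

**Proposition 1.** *We have $2\ge\alpha_1\ge\alpha_2\ge\dots\ge1$. Moreover, $\alpha_k(\ell)=1$ if and only if $h(\ell)\le k$.*

**Solution Algorithm:** We now use the norm chosen for the linear experiments in [1].

**Assumption 1.** The norm is $\ell_\infty$, and $\mathcal X$ is a product of intervals, possibly $\mathbb R^P$.

Let $L$ be the diameter of $\widehat X$. For $\nu=(n_0,\dots,n_k)\in[N]^{k+1}$, define the polytope

$$
\mathcal R_\nu=\{r\in[0,L]^k:\ r_i+r_{i'}\ge\|x_{n_i}-x_{n_{i'}}\|\quad\forall i,i'\in[k]\}.
$$

For $r\in\mathcal R_\nu$, the closed balls $B(x_{n_i},r_i)$, $i\in[k]$, intersect in a nonempty box. Let $z_\nu(r)$ be the point obtained by clipping each coordinate of $x_{n_0}$ into that box.

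The $j$th coordinate of $z_\nu(r)$ is always one of the affine functions $x_{n_0,j}$ and $x_{n_i,j}\pm r_i$. Let $\mathcal F_\nu$ consist of all functions $\pm(w-x_{n,j})$, where $j\in[P]$, $n\in[N]$, and $w$ is one of these functions for coordinate $j$. The hyperplanes on which two members of $\mathcal F_\nu$ agree cut $\mathcal R_\nu$ into closed *cells*.

> **Algorithm 1 (level $k$).**
> 1. Let $Z_k$ consist of $\widehat X$ and all points $z_\nu(r)$ for which $r$ is a vertex of a cell.
> 2. Solve (3) with $Z=Z_k$.
> 3. Return the classifier $\alpha_k\varphi$ and the certificate $\alpha_kJ(Z_k)$.

Any upper bound on $\alpha_k$ may be used in the last step.

A family $(\ell_C)_{C\ge2}$, in which $\ell_C$ has $C$ classes, is *explicit* if its Bayes risk $H_C(p)$ can be evaluated to accuracy $\delta$ in time polynomial in $C$, the bit length of $p$ and $\log(1/\delta)$.

For a graph $G$, let $|G|$ be its number of vertices and $\omega(G)$ its clique number. Clique is *totally FPT-inapproximable* if there is no computable $f$ for which $\omega(G)\ge f(k)$ can be distinguished from $\omega(G)\le k$ in time $f(k)|G|^{O(1)}$. This statement was derived from Gap-ETH in [22] and from the $k$-Clique Hypothesis in [23]. We use it only as the hypothesis of part iii below.

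**Theorem 3.** *Suppose that Asm. 1 holds, and fix any $\kappa>0$.*

*i. For every loss and every $k\ge1$, we have $|Z_k|\le(2kNP)^{O(k)}$ and*

$$
J(Z_k)\le J\le R(\alpha_k\varphi)\le\alpha_kJ(Z_k).
$$

*ii. Let $1\le\alpha<\alpha_k(\ell)$. Distinguishing $\omega(G)\ge C$ from $\omega(G)\le k$ reduces to computing one $\alpha$-certificate for $\ell$, on an instance with $N,P=O(|G|^3)$.*

*iii. For an explicit family, let $\alpha_\ast=\lim_{k\to\infty}\sup_C\alpha_k(\ell_C)$. If $\alpha>\alpha_\ast$, then $\alpha$-certificates can be computed in polynomial time. If $1\le\alpha<\alpha_\ast$ and Clique is totally FPT-inapproximable, then they cannot.*

The reductions here and in the next theorem run in polynomial time with an absolute exponent. Their constant factors depend on the loss and on $k,\alpha,\kappa$.

**Exact Solution:** For exact solution, the lower bound needs only the ordinary clique problem. It also applies to algorithms that return no certificate.

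**Theorem 4.** *Suppose that Asm. 1 holds, and fix any $\kappa>0$.*

*i. If $h(\ell)\le k$, then $J=J(Z_k)$ and Alg. 1 returns an optimal classifier.*

*ii. Let $h=h(\ell)\ge3$. There is $\theta>0$ such that deciding whether $\omega(G)\ge h$ reduces to computing a $(1+\theta)$-certificate, with $N,P=O(|G|^3)$. It also reduces to finding any classifier $g$ with $R(g)\le(1+\theta)J$ and evaluating its training loss.*

*iii. For an explicit family of bounded order, $J$ can be computed in polynomial time. For an explicit family of unbounded order, computing $J$ is W[1]-hard with parameter $C$.*

**Consistent Losses:** A loss is *Fisher consistent* [5, 6] if some map $\operatorname{pred}:\mathcal U\to[C]$ has the following property. Whenever $q\in\Delta$ and $\langle q,\ell(u_j,\cdot)\rangle\to H(q)$, the label $\operatorname{pred}(u_j)$ is a most likely label under $q$ for all large $j$.

A loss is *symmetric* if $H$ is invariant under permutations of the labels. Then $H^\ast=H(\mathbf 1/C)$ is the maximum of $H$, and the uninformative classifier $g\equiv H^\ast\mathbf 1$ has worst-case risk $H^\ast$.

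**Theorem 5.** *Every Fisher consistent loss with $C\ge3$ has order $C$. For every family $(\ell_C)$ of symmetric Fisher consistent losses and every $\kappa>0$, it is NP-hard to decide whether $J<H^\ast$. This holds on $\mathcal X=\mathbb R^P$ for both the $\ell_\infty$ and the $\ell_2$ norm, with $C$ and $P$ part of the input.*

## 5 Worked Examples

We evaluate the order and the ratios for standard losses. The Weston–Watkins (WW) loss [24] is $\sum_{c\ne y}(1+u_c-u_y)_+$, and cross-entropy is $\ln\sum_ce^{u_c}-u_y$. For an integer $3\le K\le C$, the *$K$-reject loss* is the randomized zero-one loss with an added option to abstain at cost $1-1/K$. For $K=C$ it has the same loss set as the zero-one loss.

| Loss | Order | Ratio $\alpha_k$ |
|---|---|---|
| Crammer–Singer | $0$ | $1$ |
| $K$-reject | $K$ | $\dfrac{1-1/K}{1-1/k}$ for $2\le k\le K$ |
| Cross-entropy | $C$ | at least $\dfrac{2\ln C}{\ln C+2\ln(k+1)}$ |
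| Weston–Watkins | $C$ | at least $\dfrac{2(C-1)}{C+2k}$ |

Table 1: Orders and ratios for $C\ge3$.

**Proposition 2.** *The entries of Tab. 1 hold. For cross-entropy and the WW loss under Asm. 1, a 2-certificate can be computed in polynomial time, and computing an $\alpha$-certificate is NP-hard for every fixed $1\le\alpha<2$.*

The two standard multiclass SVMs thus lie at opposite ends of the classification. The CS machine can be solved exactly, while the WW machine has the worst approximation threshold that any loss can have. The reject losses interpolate between these cases: predicting the best label whenever its probability exceeds $1/K$ leads to order $K$.

## 6 Conclusions and Future Work

We classified convex losses by the complexity of their nonlinear Wasserstein DRO problem under the $\ell_\infty$ cost. The order governs exact solution, and the ratios $\alpha_k$ govern certified approximation. The CS loss is exactly solvable in every norm, whereas Fisher consistency forces the largest order.

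The classification has three limits. Thms. 3 and 4 concern the $\ell_\infty$ norm, and the thresholds may differ in other norms. The hard instances have growing dimension. Finally, the sharp ratios concern certificates. For algorithms that only output a classifier, we prove hardness at some ratio above 1 and do not identify the threshold.

## Appendix A: Proofs of Theoretical Results

### A.1 Proof of Lemma 1

As an infimum of linear functions, $H$ is concave and upper semicontinuous. If $p_j\to p$ and $0<\eta<1$, then eventually $p_j\ge(1-\eta)p$. Since $S\subseteq\mathbb R^C_+$, this gives $H(p_j)\ge(1-\eta)H(p)$. Hence $H$ is continuous.

The description of $S$ follows by separation, because $S$ is closed, convex and upward closed.

The set $\{(q,z):q\in\Delta,\ -1\le z\le H(q)\}$ is compact and convex. Each point $(q,H(q))$ is therefore a convex combination of its extreme points $(p_i,z_i)$. Concavity forces $z_i=H(p_i)$ for all terms with positive weight, and these $p_i$ are extreme in the sense of Def. 1. The inequalities for the $p_i$ imply the inequality for $q$. ∎

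### A.2 Proof of Lemma 2

For the first claim, integrate $g_y(x)\le s_n+\lambda d((x,y),(x_n,y_n))$ against a transport plan.

For the second, restrict $\mathbb Q$ to $Z\times[C]$. The resulting maximization over transport plans is a feasible, bounded linear program with value at most $R(g)$. Its dual minimizes $\lambda\varepsilon+\bar s$ subject to $\lambda\ge0$ and $g\le\varphi$ on $Z$. A dual optimum is feasible for (3), because $S$ is upward closed. Hence $J(Z)\le J$.

Finally, feasibility in (3) implies $s_n\ge\varphi_{y_n}(x_n)\ge0$. The sublevel sets of (3) are thus compact, and the minimum is attained. ∎

### A.3 Proof of Proposition 1

The second condition in (5) gives $t\ge\rho\mathbf 1$. The first, with $A=\emptyset$, then gives $2t\ge t+\rho\mathbf 1\in S$. Thus $\alpha_k\le2$. The least ratio exists because $S$ is closed, and monotonicity in $k$ is immediate.

Suppose that $h(\ell)\le k$. Let $(t,\rho)$ be $k$-admissible and let $p$ be extreme.

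- If $p_a\ge1/2$ for some $a$, then $H(p)\le\langle p,t\rangle+\rho(1-2p_a)\le\langle p,t\rangle$.
- Otherwise $A=\operatorname{supp}p$ has at most $k$ elements, and (5) again gives $H(p)\le\langle p,t\rangle$.

Lemma 1 shows that $t\in S$, so $\alpha_k=1$.

Conversely, let $p$ be contested and extreme, with support larger than $k$. Define

$$
b(q)=\min\Big\{1-2\max_cq_c,\ \min_{|A|\le k}\big(1-\langle q,\mathbf 1_A\rangle\big)\Big\}.
$$

This function is continuous, $|b|\le1$, and $b(p)>0$. By Lemma 1, $(t,\rho)$ is $k$-admissible exactly when $\langle q,t\rangle\ge H(q)-\rho b(q)$ for all $q\in\Delta$.

For fixed $\rho$, the infimum of $\langle p,t\rangle$ over such $t$ is the concave envelope of $H-\rho b$ at $p$. By Carathéodory's theorem and compactness, it equals

$$
\max\Big\{\sum_{i=0}^Cw_i\big(H(q_i)-\rho b(q_i)\big):\ p=\sum_{i=0}^Cw_iq_i\text{ is a convex combination in }\Delta\Big\}.
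$$

Suppose that this maximum is at least $H(p)$ for every $\rho>0$. Concavity gives $\sum_iw_iH(q_i)\le H(p)$, so a maximizer satisfies

$$
\sum_iw_ib(q_i)\le0,\qquad\sum_iw_iH(q_i)\ge H(p)-\rho .
$$

Let $\rho\to0$ along a sequence on which the maximizers converge. The limit represents $p$ and satisfies $\sum_iw_iH(q_i)=H(p)$ and $\sum_iw_ib(q_i)\le0$. As $p$ is extreme, this gives $b(p)\le0$, a contradiction. Hence some $k$-admissible pair has $\langle p,t\rangle<H(p)$, and $\alpha_k>1$. ∎

**Witnesses.** For $\alpha\ge1$, call a rational triple $(t,\rho,m)$ with $\rho\ge0$ and $m\in\Delta$ a *$(k,\alpha)$-witness* if all vectors in (5) lie in the interior of $S$ and

$$
\alpha\langle m,t\rangle<H(m).
$$

A witness has $\rho>0$ and $|\operatorname{supp}m|>k$, since otherwise (5) gives $\langle m,t\rangle\ge H(m)$.

Suppose that $(t,\rho)$ is $k$-admissible and $\alpha\langle p,t\rangle<H(p)$. Add a small positive multiple of $\mathbf 1$ to $t$ and then round $t,\rho,p$ to rationals. By continuity, this produces a witness with $\operatorname{supp}m=\operatorname{supp}p$. We obtain two facts:

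- **(W1)** If $1\le\alpha<\alpha_k$, there is a $(k,\alpha)$-witness.
- **(W2)** If $h=h(\ell)\ge3$, there is an $(h-1,1)$-witness with $|\operatorname{supp}m|=h$.

In an explicit family, the strict inequalities defining a witness can be verified in finite time whenever they hold (Appendix B). For rational $\alpha$, a witness that exists can therefore be found by enumeration.

### A.4 Proof of Theorem 1

Let $(s,\lambda)$ be optimal for $J(\widehat X)$, and fix $x\in\mathcal X$. Let $x_{n_0}$ be a nearest training point, at distance $r_0$. Since $s\ge0$, we have $\varphi(x)\ge\lambda r_0\mathbf 1$. Hence

$$
2\varphi(x)\ge\varphi(x)+\lambda r_0\mathbf 1\ge\varphi(x_{n_0})\in S .
$$

Lemma 2, applied to $(2s,2\lambda)$, gives $J\le2J(\widehat X)$.

Suppose that $h(\ell)=0$. Every extreme $p$ then has a label $a$ with $p_a\ge1/2$. Let $n$ attain the minimum defining $\varphi_a(x)$, and put $r=\|x-x_n\|$. Then $\varphi(x_n)\le\varphi(x)+\lambda r(\mathbf 1-2e_a)$, so

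$$
H(p)\le\langle p,\varphi(x_n)\rangle\le\langle p,\varphi(x)\rangle .
$$

By Lemma 1, $\varphi(x)\in S$ for all $x$. Lemma 2 gives $J=J(\widehat X)$.

If $h(\ell)>0$, take a witness from (W2). In $\mathbb R^C$ with the $\ell_1$ norm, place a fraction $m_c$ of the samples at $e_c$ with label $c$. Take $\varepsilon=1$ and

$$
\kappa\ge2+\big(\max_ct_c-\min_ct_c\big)/\rho . \tag{6}
$$

Moving every sample to the origin shows that $J\ge H(m)$.

Now set $\lambda=\rho$ and $s_n=t_{y_n}-\rho$. By (6), every term of (2) with $y_n\ne c$ is at least $t_c+\rho$. At a training point $e_a$ we therefore have $\varphi(e_a)\ge t+\rho(\mathbf 1-2e_a)\in S$. It follows that $J(\widehat X)\le\langle m,t\rangle<J$. ∎

### A.5 Proof of Theorem 2

We first show that

$$
S=\{t\ge0:\ t_c+t_{c'}\ge2\quad\forall c\ne c'\}. \tag{7}
$$

The inclusion $\subseteq$ follows by adding $\ell_{\rm CS}(u,c)\ge1+u_{c'}-u_c$ to the same inequality with $c,c'$ exchanged.

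For the converse, take $t$ in the right-hand side and set $u=(\mathbf 1-t)_+$. If $t\ge\mathbf 1$, all losses equal 1. Otherwise exactly one coordinate $t_a$ is below 1. The loss is then $t_a$ at $a$, and $2-t_a\le t_c$ at $c\ne a$. In both cases $\ell_{\rm CS}(u,\cdot)\le t$.

By (7), the second condition in (5) already implies $t\in S$. Thus $\alpha_1=1$, and Prop. 1 gives order 0.

Next we compare (3) with the first program in (4). Suppose that $\varphi(x_n)\in S$ for all $n$, so that $s\ge0$. Given $n,n'$, put $c=y_n$. Let $c'=y_{n'}$ if this differs from $c$, and let $c'$ be any other label otherwise. Then

$$
2\le\varphi_c(x_n)+\varphi_{c'}(x_n)\le s_n+s_{n'}+\lambda D_{nn'} .
$$

Conversely, suppose that $(s,\lambda)$ is feasible in (4). For $c\ne c'$, let $n,n'$ attain $\varphi_c(x)$ and $\varphi_{c'}(x)$. If $y_n=y_{n'}$, at least one of the two terms includes a label change. The triangle inequality gives

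$$
\varphi_c(x)+\varphi_{c'}(x)\ge s_n+s_{n'}+\lambda D_{nn'}\ge2 .
$$

Thus $\varphi(x)\in S$ everywhere, and Lemma 2 proves the first formula. The scores $(\mathbf 1-\varphi)_+$ are optimal. A term of (2) with $y_n\ne c$ cannot be below 1, since both $\varphi_c(x)$ and $\varphi_{y_n}(x)$ would then be below 1. These scores therefore have the stated form.

For the second formula, maximize $\sum\gamma_{nn'}$ over nonnegative matrices $\gamma$ with row and column sums at most $1/N$ and $\sum\gamma_{nn'}D_{nn'}\le2\varepsilon$. The dual program is

$$
\min_{a,b,\mu\ge0}\big\{2\varepsilon\mu+\bar a+\bar b:\ a_n+b_{n'}+\mu D_{nn'}\ge1\quad\forall n,n'\big\}.
$$

Since $D$ is symmetric, the substitutions $(s,\lambda)=(a+b,2\mu)$ and $(a,b,\mu)=(s/2,s/2,\lambda/2)$ show that its value is $J$. By integrality of minimum-cost flows, the least cost of a fractional matching $N\gamma$ of size $N\tau$ is $M(N\tau)$. This proves (4).

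Successive shortest paths compute the convex function $M$ in $N$ augmentations of $O(N^2)$ operations each [25]. If $J=1$, take $\lambda=0$ and $s_n=1$. Otherwise, an optimal $\mu$ is the reciprocal of the right slope of $M$ at $NJ$. The vectors $a,b$ are then dual optimal for one maximum-weight bipartite matching problem with weights $(1-\mu D_{nn'})_+$, which takes $O(N^3)$ further operations. ∎

### A.6 Proof of Theorem 3, Part i

We have $|\mathcal F_\nu|\le2(2k+1)NP$. Every vertex of a cell is determined by $k$ of at most $|\mathcal F_\nu|^2+k^2+2k$ hyperplanes. There are $N^{k+1}$ choices of $\nu$, which gives the bound on $|Z_k|$. Each coordinate of $z_\nu(r)$ lies between the corresponding coordinates of two training points, so $z_\nu(r)\in\mathcal X$.

Let $(s,\lambda)$ be optimal for $J(Z_k)$. On a cell, the members of $\mathcal F_\nu$ keep a fixed order, so every distance $\|z_\nu(r)-x_n\|$ is affine in $r$. Each coordinate of $\varphi(z_\nu(r))$ is therefore concave on the cell. Thus $\varphi(z_\nu(r))$ dominates a convex combination of its values at the vertices, and

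$$
\varphi(z_\nu(r))\in S\qquad\text{for all }\nu\text{ and all }r\in\mathcal R_\nu . \tag{8}
$$

We claim that $\alpha_k\varphi(x)\in S$ for every $x\in\mathcal X$. Clipping $x$ into the bounding box of $\widehat X$ does not increase its distance to any training point. We may therefore assume that $x$ is in this box, so that all these distances are at most $L$.

Let $x_{n_0}$ be a nearest training point, at distance $r_0$. For each label $c$, let $n(c)$ attain $\varphi_c(x)$, and put $d_c=\|x-x_{n(c)}\|\ge r_0$. Set $t=\varphi(x)$ and $\rho=\lambda r_0$. We show that $(t,\rho)$ is $k$-admissible.

Suppose that a box contains a point $w$ with $\|w-x\|\le r_0$, and let $z$ be the clipping of $x_{n_0}$ into that box. Each $z_j$ lies between $x_{n_0,j}$ and $w_j$, both of which are within $r_0$ of $x_j$. Hence

$$
\|z-x\|\le r_0,\qquad\varphi(z)\le t+\rho\mathbf 1 . \tag{9}
$$

We apply this to two kinds of boxes. In both cases $z$ has the form $z_\nu(r)$, after repeating indices if necessary.

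- Let $1\le|A|\le k$. The box $\bigcap_{a\in A}B(x_{n(a)},d_a)$ contains $x$. The clipped point satisfies (9), and also $\varphi_a(z)\le t_a$ for $a\in A$. By (8), $t+\rho(\mathbf 1-\mathbf 1_A)\in S$. The case $A=\emptyset$ follows because $S$ is upward closed.
- Let $a\in[C]$. The box $B(x_{n(a)},d_a-r_0)$ contains the point of the segment from $x$ to $x_{n(a)}$ at distance $r_0$ from $x$. The clipped point satisfies (9), and also $\varphi_a(z)\le t_a-\rho$. By (8), $t+\rho(\mathbf 1-2e_a)\in S$.

This proves the claim. Lemma 2, applied to $(\alpha_ks,\alpha_k\lambda)$, completes the proof. ∎

### A.7 The Hard Instances

Multiplying the features, $\varepsilon$ and $\kappa$ by a common factor leaves (1) unchanged. We may therefore make $\kappa$ as large as we need in a construction, and then rescale the features and $\varepsilon$ to meet a prescribed $\kappa$.

A single clique would affect only a small fraction of the samples. The next lemma turns one clique into a partition into cliques.

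**Lemma 3.** *Given a nonempty graph $G$ and a set $I$ with $|I|\ge2$, one can construct in polynomial time a multipartite graph $G'$ whose parts are indexed by $I$ and have a common size $O(|I|^3|G|^3)$. It satisfies $\omega(G')\le\omega(G)$. If $\omega(G)\ge|I|$, its vertices can be partitioned into cliques of size $|I|$.*

*Proof.* Take a prime field $\mathbb F$ with $\max\{3,|I||G|\}<|\mathbb F|\le2\max\{3,|I||G|\}$. Assign a distinct element $a\in\mathbb F$ to each pair $(c,v)\in I\times V(G)$, and put $T(c,v)=(a,a^2,a^3)$.

The vertex set of $G'$ is $I\times\mathbb F^3$. Join $(c,\xi)$ to $(c',\xi')$ if $c\ne c'$ and

$$
\xi-\xi'=T(c,v)-T(c',v')\qquad\text{for some edge }vv'\text{ of }G .
$$

If $(v_c)_{c\in I}$ is a clique of $G$, then the sets $\{(c,\xi+T(c,v_c)):c\in I\}$, for $\xi\in\mathbb F^3$, give the required partition.

For the bound on $\omega(G')$, cliques of size at most two are immediate. Consider a clique $\{(c,\xi_c)\}$ of size at least three. For each unordered pair of its vertices, choose an edge $v_{cc'}v_{c'c}$ of $G$ with

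$$
\xi_c-\xi_{c'}=T(c,v_{cc'})-T(c',v_{c'c}).
$$

Summing around a triangle gives

$$
T(c,v_{cc'})+T(c',v_{c'c''})+T(c'',v_{c''c})=T(c,v_{cc''})+T(c',v_{c'c})+T(c'',v_{c''c'}).
$$

In characteristic greater than 3, the first three power sums determine a multiset of three elements, by Newton's identities. Hence $v_{cc'}=v_{cc''}$. The vertex $v_c=v_{cc'}$ is thus independent of $c'$, and these vertices form a clique of the same size in $G$. ∎

Let $m\in\Delta$ be rational with support $I$. Define a metric on $V(G')$ by giving adjacent vertices distance 2 and other distinct vertices distance 4. Map each vertex $v$ to its vector $x_v$ of distances to all vertices. This is an isometric embedding into $[0,4]^P$ with the $\ell_\infty$ norm, where $P=|G'|$.

Let $\mu$ be a common denominator of $m$. For each vertex $v$ in part $c$, include $\mu m_c$ copies of the sample $(x_v,c)$.

**Lemma 4.** *This instance has the following properties.*

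*i. If $\omega(G)\ge|I|$, the samples split into groups with label proportions $m$, each within distance 1 of a center in the bounding box of $\widehat X$. In particular, $J\ge H(m)$ for $\varepsilon\ge1$.*

*ii. Suppose that $\omega(G)\le k$, that $(t,\rho)$ is $k$-admissible with $\rho>0$, and that (6) holds. Then $J\le\langle m,t\rangle+\rho(\varepsilon-1)$.*

*Proof.* For part i, use the cliques of Lemma 3 as groups. Each has diameter 2, so the center of its bounding box is within distance 1 of its members. Moving all samples to their centers gives a distribution in $\mathcal A_\varepsilon$ with conditional label distribution $m$ everywhere. Every classifier has risk at least $H(m)$ under it.

For part ii, set $\lambda=\rho$ and $s_n=t_{y_n}-\rho$. By Lemma 2, it suffices to show that $\varphi(x)\in S$ for every $x$.

Let $r_c$ be the smaller of 2 and the distance from $x$ to the samples of class $c$, with $r_c=2$ for $c\notin I$. By (6), every term of (2) with $y_n\ne c$ is at least $t_c+\rho$. Hence

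$$
\varphi(x)\ge t+\rho(r-\mathbf 1).
$$

Put $A=\{c:r_c<2\}$. The nearest samples of the classes in $A$ are pairwise closer than 4, so they form a clique of $G'$. Thus $|A|\le k$.

Let $a$ minimize $r_a$, and put $\tau=(1-r_a)_+\in[0,1]$. Then $r_a\ge1-\tau$, and $r_c\ge1+\tau$ for $c\ne a$. The latter follows from $r_a+r_c\ge2$ when $\tau>0$, and from the minimality of $r_a$ when $\tau=0$. Also, $r_c=2$ outside $A$, and $a\notin A$ implies $\tau=0$. Together these facts give

$$
r-\mathbf 1\ge\tau(\mathbf 1-2e_a)+(1-\tau)(\mathbf 1-\mathbf 1_A).
$$

So $\varphi(x)$ dominates a convex combination of two vectors in (5), and it lies in $S$. ∎

### A.8 Proof of Theorem 3, Parts ii and iii

For part ii, take a witness from (W1) and build the instance of Lemma 4 with $\varepsilon=1$.

- If $\omega(G)\ge|I|$, and in particular if $\omega(G)\ge C$, every certificate is at least $H(m)$.
- If $\omega(G)\le k$, every $\alpha$-certificate is at most $\alpha\langle m,t\rangle+\delta$.

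For a sufficiently small fixed tolerance $\delta$, a rational threshold separates these two ranges.

For part iii, first let $\alpha>\alpha_\ast$. There are a fixed $k$ and a rational $\alpha'\le\alpha$ with $\alpha_k(\ell_C)\le\alpha'$ for all $C$. Part i and Appendix B give a polynomial-time algorithm.

Now let $\alpha<\alpha_\ast$, increasing it slightly to make it rational. For every $k$, some $\ell_C$ has a $(k,\alpha)$-witness. Enumeration finds one, so $C$ and all constants of the reduction are computable from $k$. A polynomial-time algorithm for $\alpha$-certificates would then distinguish $\omega(G)\ge f(k)$ from $\omega(G)\le k$ in time $f(k)|G|^{O(1)}$, for a computable $f$. This contradicts the hypothesis. ∎

### A.9 Proof of Theorem 4

Part i follows from Prop. 1 and Thm. 3.

For part ii, take the witness from (W2), so that $|I|=h$ and $k=h-1$. The argument of A.8 proves the claim about certificates for every sufficiently small $\theta$.

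For the claim about classifiers, put $\Gamma=H(m)-\langle m,t\rangle>0$. Fix a rational $0<\eta\le\Gamma/(2\rho)$ and set $\varepsilon=1+\eta$. Given $\theta>0$, choose $t^\ast\in S$ with $\langle m,t^\ast\rangle\le H(m)+\theta$. Take $\kappa$ large enough that (6) holds and $\varepsilon\max_ct^\ast_c/\kappa\le\theta$. At most $\varepsilon/\kappa$ of the mass can change label, so the constant classifier $t^\ast$ shows that

$$
J\le H(m)+2\theta .
$$

Let $R(g)\le(1+\theta)J$, and let $\widehat R(g)=\frac1N\sum_ng_{y_n}(x_n)$ be the training loss. If $\omega(G)<h$, Lemma 4 gives

$$
\widehat R(g)\le R(g)\le(1+\theta)\big(H(m)-\Gamma/2\big). \tag{10}
$$

Suppose instead that $\omega(G)\ge h$. Define $\theta'$ by $(1+\theta)(H(m)+2\theta)=H(m)+\theta'$. Apply Lemma 2 to the set consisting of the training points and the group centers. It gives $(s,\lambda)$ with $g\le\varphi$ on this set and

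$$
\lambda(1+\eta)+\bar s\le H(m)+\theta' .
$$

The loss of sample $n$ at its center is at most $s_n+\lambda$. Averaging gives $H(m)\le\bar s+\lambda$, and therefore $\lambda\le\theta'/\eta$.

For $c\in I$, let $v_c$ be $4\lambda$ plus the average of $s_n$ over class $c$. The sample has diameter at most 4, so $g_c(x_n)\le v_c$ for all $n$ and all $c\in I$. With $\theta''=\theta'(1+4/\eta)$, we obtain for every $n$

$$
H(m)\le\langle m,g(x_n)\rangle\le\sum_{c\in I}m_cv_c=\bar s+4\lambda\le H(m)+\theta'' .
$$

Each nonnegative term $m_c(v_c-g_c(x_n))$ is thus at most $\theta''$. Averaging this bound over the samples of class $c$ and summing over $c\in I$ yields

$$
\widehat R(g)\ge\sum_{c\in I}m_cv_c-h\theta''\ge H(m)-h\theta'' . \tag{11}
$$

Since $\theta''\to0$ as $\theta\to0$, a constant $\theta$ depending only on the loss separates (10) from (11).

For part iii, the bounded case follows from part i and Appendix B. Suppose that the order is unbounded, and that we are asked whether $\omega(G)\ge j$. By (W2), enumeration finds $C$, an integer $h\ge j$, and an $(h-1,1)$-witness for $\ell_C$ with support size $h$. Add $h-j$ universal vertices to $G$ and apply the reduction of A.8. This is a parameterized reduction from Clique, which is W[1]-complete. ∎

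### A.10 Proof of Theorem 5

Let $\mathbf 1/C=\sum_iw_iq_i$ with positive weights and $H(\mathbf 1/C)=\sum_iw_iH(q_i)$. Choose predictions $u_j$ whose risk under $\mathbf 1/C$ tends to $H(\mathbf 1/C)$. Pass to a subsequence on which $\operatorname{pred}(u_j)$ is a fixed label $c$.

The excess risks of $u_j$ under the $q_i$ are nonnegative, and their weighted average tends to zero. By consistency, $c$ is a most likely label under every $q_i$, so $q_{i,c}\ge1/C$. These numbers average to $1/C$. Each $q_i$ therefore has largest coordinate $1/C$ and is uniform. Thus $\mathbf 1/C$ is extreme, and the order is $C$.

If the loss is also symmetric, then $\mathbf 1/C$ is the unique maximizer of $H$. Indeed, averaging the permutations of any other maximizer would contradict extremality.

We reduce from deciding whether $\omega(G)\ge C$, where $4\le C\le|G|$. Form $G'$ with $I=[C]$, and take one sample per vertex, labelled by its part. A *transversal* consists of one sample from each class. For each norm we will give an embedding and a radius with the following properties.

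- **(A)** The members of every $C$-clique are within distance $\varepsilon$ of a common point.
- **(B)** Every other transversal $(x^{(c)})_c$ satisfies $\sum_c\|x-x^{(c)}\|>C\varepsilon$ for all $x$.

Take $\kappa$ at least the diameter of the sample. If $\omega(G)\ge C$, then Lemma 3 and (A) give $J=H^\ast$.

Otherwise no transversal is a clique. Let $r_c(x)$ be the distance from $x$ to class $c$, and put

$$
b(q)=\inf_x\langle q,r(x)\rangle-\varepsilon .
$$

The argument of A.1 shows that $b$ is continuous. There are finitely many transversals, and each sum in (B) attains its minimum, so $b(\mathbf 1/C)>0$. Thus $b$ is positive near $\mathbf 1/C$. Outside that neighborhood, $H$ is bounded away from $H^\ast$ and $b\ge-\varepsilon$. For small $\rho>0$ we conclude that

$$
t_0=\max_{q\in\Delta}\{H(q)-\rho b(q)\}<H^\ast .
$$

Set $\lambda=\rho$ and $s_n=t_0-\rho\varepsilon$. The choice of $\kappa$ gives $\varphi_c(x)=t_0-\rho\varepsilon+\rho r_c(x)$. Hence $\langle q,\varphi(x)\rangle\ge t_0+\rho b(q)\ge H(q)$ for all $q$ and $x$. Lemmas 1 and 2 give $J\le t_0<H^\ast$. It remains to establish (A) and (B).

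*The $\ell_\infty$ norm.* Use the embedding of A.7 and $\varepsilon=1$. Property (A) was shown in Lemma 4. In a transversal that is not a clique, a nonadjacent pair contributes at least 4 to the sum of distances. Every pair among the other $C-2\ge2$ points contributes at least 2, so these points contribute at least $C-2$ in total. This proves (B).

*The $\ell_2$ norm.* Let $N=|G'|$, $\Lambda=C(C-1)N^2$ and $\varepsilon=(C-1)N$. Map each vertex to the indicator vector of its incident edges, padded with private coordinates so that it has exactly $\Lambda+1$ ones. The squared distance between distinct vertices is $2\Lambda$ if they are adjacent and $2\Lambda+2$ otherwise.

A $C$-clique is then a regular simplex with circumradius $\sqrt{\Lambda(C-1)/C}=\varepsilon$, which gives (A). Let $(v_c)_c$ be any regular simplex of this size. By symmetry and convexity, its centroid minimizes the sum of distances to the $v_c$, and the minimum is $C\varepsilon$.

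For (B), put $\sigma=\sum_c\|x-x^{(c)}\|$. If $x$ belongs to the transversal, then $\sigma\ge(C-1)\sqrt{2\Lambda}>C\varepsilon$. Otherwise, put $w_c=1/\|x-x^{(c)}\|$, $W=\sum_cw_c$ and $\bar v=\sum_cw_cv_c/W$. The weighted variance identity gives

$$
\sum_cw_c\|v_c-\bar v\|^2=\frac1W\sum_{c<c'}w_cw_{c'}\,2\Lambda<\frac1W\sum_{c<c'}w_cw_{c'}\|x^{(c)}-x^{(c')}\|^2\le\sum_cw_c\|x^{(c)}-x\|^2=\sigma .
$$

Since $\sum_c1/w_c=\sigma$, the Cauchy–Schwarz inequality yields $C\varepsilon\le\sum_c\|v_c-\bar v\|<\sigma$. ∎

### A.11 Proof of Proposition 2

The CS row follows from Thm. 2 and Prop. 1.

*The reject loss.* Here $H(p)=1-\max\{\max_cp_c,1/K\}$. Let $2\le k\le K$, and let $(t,\rho)$ be $k$-admissible. Testing (5) against the uniform distribution on $A$ gives

$$
\sum_{c\in A}(1-t_c)\le1\qquad\text{for all }|A|\le k .
$$

For $p\in\Delta$, put $\beta=\max\{\max_cp_c,1/k\}$. The vector $p/\beta$ has entries in $[0,1]$ and sum at most $k$. It is therefore a convex combination of indicators of such sets $A$, which gives $\langle p,t\rangle\ge1-\beta$. Comparing with $H(p)$ shows that $\alpha_k\le(1-1/K)/(1-1/k)$.

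For the reverse inequality, take $t=(1-1/k)\mathbf 1$ and $\rho=1/k$. The vectors in (5) are $\mathbf 1-\mathbf 1_A/k$ and $\mathbf 1-2e_a/k$, which dominate loss vectors of randomized labels. Testing against $\mathbf 1/C$ gives the stated ratio. In particular $\alpha_{K-1}>1=\alpha_K$, so the order is $K$.

*Cross-entropy.* Here $H$ is the Shannon entropy, which is strictly concave, so the order is $C$. The loss set is $S=\{t:\sum_ce^{-t_c}\le1\}$. Take

$$
\rho=\tfrac12\ln C,\qquad t=(\rho+\ln(k+1))\mathbf 1 .
$$

For the two kinds of vectors in (5), the sum of exponentials is at most $(kC^{-1/2}+1)/(k+1)$ and $2/(k+1)$, respectively. The pair is thus admissible. The bound follows from $H(\mathbf 1/C)=\ln C$.

*The WW loss.* Each unordered pair of labels contributes at least 2 to $\sum_y\ell(u,y)$, with equality at $u=0$. Hence $H(\mathbf 1/C)=C-1$.

The prediction $u=\mathbf 1_A$ has loss $|A|-1$ on $A$ and $C+|A|-1$ elsewhere. Taking $A=\{a\}$ shows that $H(q)\le C(1-q_a)<C-1$ whenever $q_a>1/C$. So $\mathbf 1/C$ is the unique maximizer of $H$, and the order is $C$. The same predictions show that $\rho=C/2$ and $t=(C/2+k)\mathbf 1$ form a $k$-admissible pair, which gives the bound.

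*The threshold 2.* Both families are explicit, since their Bayes risks are an entropy and the value of a small linear program. Thm. 1 and Appendix B give 2-certificates in polynomial time.

Fix $\alpha<2$. There is $0<\zeta<1$ such that, with $k=\lfloor C^\zeta\rfloor$, both lower bounds in Tab. 1 exceed $\alpha$ by a fixed amount for all $C\ge C_0$. Use Lemma 4 with $m=\mathbf 1/C$ and $\varepsilon=1$. Condition (6) reads $\kappa\ge2$, so the instance has size polynomial in $C$ and $|G|$. An $\alpha$-certificate gives a test that accepts when $\omega(G)\ge C$ and rejects when $\omega(G)\le C^\zeta$.

If $\omega(G)<C_0$, exhaustive search finds it. Otherwise, run the test for all $C_0\le C\le|G|$. The largest accepted $C$ satisfies $C^\zeta<\omega(G)\le C$. This estimates $\omega(G)$ within a factor $|G|^{1-\zeta}$, which is NP-hard for every fixed $\zeta>0$ by Zuckerman's derandomization [26] of Håstad's theorem. ∎

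## Appendix B: Additional Time Complexity Details

We show that, for an explicit family and rational $\ell_\infty$ data, (3) can be solved to accuracy $\delta$ in time polynomial in the input length, $C$, $|Z|$ and $\log(1/\delta)$. We use the following form of the ellipsoid method [27, Section 4.3]. A convex function given by an approximate evaluation oracle can be approximately minimized in polynomial time over a convex body with a weak membership oracle and known inscribed and circumscribed balls.

Define

$$
\Psi(v)=\max_{q\in\Delta}\{H(q)-\langle q,v\rangle\}.
$$

This function is convex and nonincreasing, and $\Psi(v+\tau\mathbf 1)=\Psi(v)-\tau$. A vector $v$ lies in $S$ exactly when $\Psi(v)\le0$, and in its interior exactly when $\Psi(v)<0$.

Evaluating $\Psi$ is a linear optimization over the convex body used in A.1. This body contains $\Delta\times[-1,0]$, and its height is bounded because $H\le C\,H(\mathbf 1/C)$. Approximate evaluation of $H$ supplies a weak membership oracle. Hence $\Psi$ can be evaluated to any accuracy in polynomial time.

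Adding a constant to all $s_n$ adds the same constant to $\varphi$. Therefore

$$
J(Z)=\min_{s,\ \lambda\ge0}\Big\{\lambda\varepsilon+\bar s+\max_{z\in Z}\Psi(\varphi(z))\Big\}.
$$

The objective is convex. If $B>0$ is a rational upper bound on $H$, a minimizer lies in $[0,NB]^N\times[0,B/\varepsilon]$. The ellipsoid method finds an approximate minimizer in this box. Adding an upper estimate of $\max_z\Psi(\varphi(z))$ to every $s_n$ makes it feasible for (3), with value within the prescribed tolerance.

Finally, $Z_k$ is constructed by solving $(2kNP)^{O(k)}$ rational linear systems of size $k\times k$. For every fixed $k$, Alg. 1 therefore runs in polynomial time, with an exponent that does not depend on $C$.
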